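\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\bd}{\,\mathrm{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dirac}{\mathfrak{d}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\gammalim}{\Gamma\text{-}lim}

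\title{Entropic regularization of optimal transport with smoothed marginals:\\ convergence of minimizers under a sharp coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal transport problems in which the marginals are mollified at scale $\delta$ and the negative entropy of the plan is added to the cost with weight $\gamma$. Clason, Lorenz, Mahler, and Wirth proved that these problems $\Gamma$-converge to the Kantorovich problem if $\gamma\log\delta\to0$, so that cluster points of minimizers are optimal plans. We first replace their condition by a necessary and sufficient one. For continuously differentiable costs and $\gamma\log\delta=o(\delta)$, we then compute the next term of the $\Gamma$-expansion. If the cost is twisted, this term has exactly one minimizer, however singular the marginals are. Hence the whole sequence of regularized plans converges, and its limit has an explicit variational characterization. We finally show that the coupling cannot be weakened: for the quadratic cost in any dimension $n\ge2$, the minimizers converge for all compactly supported marginals if and only if $\gamma\log\delta=o(\delta)$.
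\end{abstract}

\section{Introduction}

Given probability measures $\mu$ on $\R^{n_1}$ and $\nu$ on $\R^{n_2}$ and a cost function $c$, the Kantorovich problem asks for a plan $\pi$ with marginals $\mu$ and $\nu$ that minimizes $\int c\bd\pi$. If $c$ is the squared distance and $\mu$ has a density, there is only one solution \cite{Brenier,McCann}. Uniqueness is lost for singular marginals such as point masses or measures on curves. For instance, if $\mu$ and $\nu$ live on orthogonal subspaces, then every plan is optimal. An approximation scheme for such marginals therefore raises two questions: whether the cluster points of the approximate plans are optimal, and whether there is only one cluster point.

We consider the scheme of Clason, Lorenz, Mahler, and Wirth \cite{CLMW}. They showed that regularization by the negative entropy with respect to the Lebesgue measure is well posed precisely for marginals of finite entropy, and proposed to mollify all other marginals first. Their $\Gamma$-convergence theorem \cite[Thm.~5.1]{CLMW} answers the first question for this scheme. In the present work we refine that theorem by one order and answer the second.

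\paragraph{Notation and problem statement.}
Fix $1<p<\infty$ and set $p'=p/(p-1)$. We write $\prob_p(\R^n)$ for the probability measures with finite $p$th moment, $W_p$ for the Wasserstein distance, $\wto$ for weak convergence against bounded continuous functions, $g_\#\rho$ for the pushforward, and $\dirac_x$ for the Dirac mass at $x$. Absolutely continuous measures are identified with their densities. We set $\Ent(\rho)=\int\rho\log\rho\bd x$ for such a measure and $\Ent(\rho)=\infty$ for all others. The set of plans with marginals $\mu$ and $\nu$ is $\Pi(\mu,\nu)$, and the disintegrations of a plan are written as $\pi=\mu(\dd x)\pi_x(\dd y)=\nu(\dd y)\pi^y(\dd x)$. Points of $\R^N=\R^{n_1}\times\R^{n_2}$ are denoted by $z=(x,y)$.

Throughout, $\mu\in\prob_p(\R^{n_1})$ and $\nu\in\prob_p(\R^{n_2})$ are arbitrary, and $c:\R^N\to\R$ is continuous with $|c(z)|\le C(1+|z|^p)$. Let $E_0[\pi]=\int c\bd\pi$ for $\pi\in\Pi(\mu,\nu)$ and $E_0[\pi]=\infty$ otherwise. We denote the minimal value of $E_0$ by $m$ and the set of minimizers by $\Pi_{\mathrm{opt}}$. The kernels $B_i\in\prob_p(\R^{n_i})$, $i=1,2$, are fixed bounded densities, for example standard mollifiers or Gaussians, and
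\[
\mu_\delta=\mu*\big(\delta^{-n_1}B_1(\cdot/\delta)\big),\qquad
\nu_\delta=\nu*\big(\delta^{-n_2}B_2(\cdot/\delta)\big).
\]
The regularized problem is to minimize
\begin{equation}\label{eq:P}\tag{P}
E_{\gamma,\delta}[\pi]=
\begin{cases}
\displaystyle\int c\bd\pi+\gamma\,(\Ent(\pi)-1)&\text{if }\pi\in\Pi(\mu_\delta,\nu_\delta),\\
\infty&\text{otherwise.}
\end{cases}
\end{equation}
All limits are taken along a sequence $(\gamma,\delta)=(\gamma_k,\delta_k)\to(0,0)$ in $[0,1)\times(0,1)$. Pure smoothing, $\gamma=0$, is included through the conventions $0\cdot\infty=0\log0=0$. All $\Gamma$-limits refer to weak convergence of probability measures. The setting of \cite{CLMW} is the case of compactly supported marginals and smooth compactly supported kernels, in which growth conditions on $c$ play no role.

It is shown in \cite[Thm.~5.1]{CLMW} that $E_{\gamma,\delta}$ $\Gamma$-converges to $E_0$ if $\gamma\log\delta\to0$. Our main results concern costs with
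\begin{equation}\label{eq:C}\tag{C}
c\in C^1(\R^N),\qquad|\nabla c(z)|\le C(1+|z|^{p-1}),
\end{equation}
and parameters with
\begin{equation}\label{eq:S}\tag{S}
\frac{\gamma\log\delta}{\delta}\to0.
\end{equation}
We will show that $(E_{\gamma,\delta}-m)/\delta$ then $\Gamma$-converges to an explicit functional $J$ (Theorem~\ref{thm:first}). Suppose in addition that the usual twist condition holds:
\begin{equation}\label{eq:T}\tag{T}
y\mapsto\nabla_xc(x,y)\text{ is injective on $\supp\nu$ for $\mu$-almost every $x$.}
\end{equation}
This is the case for $c(x,y)=|x-y|^p$. Then $J$ has a unique minimizer $\pi^*$, and \emph{the solutions of \eqref{eq:P} converge to $\pi^*$ for every pair of marginals} (Theorem~\ref{thm:main}). For the quadratic cost, $\pi^*$ is the unique solution of
\begin{equation}\label{eq:quadratic}
\min_{\pi\in\Pi_{\mathrm{opt}}}\ \int W_2^2(\pi_x,B_1)\bd\mu(x)+\int W_2^2(\pi^y,B_2)\bd\nu(y).
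\end{equation}
Moreover, \eqref{eq:S} is necessary (Theorem~\ref{thm:sharp}). For every parameter sequence that violates it, there are compactly supported marginals in the plane for which the solutions of \eqref{eq:P} with quadratic cost do not converge. This applies in particular if $\delta$ is proportional to $\gamma$, the example of an admissible coupling given in \cite{CLMW}.

\paragraph{Related work.}
For fixed marginals, $\Gamma$-convergence as $\gamma\to0$ is proved in \cite{Leonard,CDPS}, and \cite{BGN} obtains optimality of cluster points from cyclical monotonicity. The theorem for smoothed marginals in \cite{CLMW} was extended to other Orlicz-type penalties in \cite{LM}, and Gaussian smoothing without entropy is treated in \cite{GG}. None of these results distinguishes between several optimal plans.

Convergence of the entropic plans for fixed marginals is known as the selection problem. It holds in the discrete case \cite{CSM} and, more generally, if some optimal plan has finite entropy relative to $\mu\otimes\nu$ \cite{Nutz}. The distance cost is studied in \cite{DML,Ley,AG,NZ} under assumptions on the marginals. Nenna, Pass, Pegon, and Tocquec \cite{NPPT} derive a first-order $\Gamma$-expansion and a selection principle for nondegenerate costs that need not be twisted. They assume marginals with regular densities, a regular duality gap, and a regular contact set. In the negative direction, Gw\'o\'zd\'z \cite{Gwozdz} constructs a Lipschitz cost on a Cantor group for which the entropic plans do not converge. Our result is of a different kind, since the plan is selected by the smoothing rather than by the entropy. This is why no regularity of the marginals or the potentials is needed.

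The closest work on the effect of smoothing at order $\delta$ is that of Ding and Niles-Weed \cite{DNW}. For finitely supported marginals, quadratic cost, and Gaussian kernels, they show that the optimal value changes at order exactly $\delta$ unless the optimal plan is unique and a perfect matching. Theorem~\ref{thm:first} gives the coefficient of $\delta$ for all marginals. To our knowledge, convergence of the plans for arbitrary marginals is new even for $\gamma=0$, and so is the threshold \eqref{eq:S}.

Several of our tools are borrowed. Selection by a higher-order $\Gamma$-limit goes back to \cite{AB}. The form of $J$ is that of the directional derivative of the Wasserstein distance in \cite[Sec.~7.3]{AGS}. For finitely supported marginals, $J$ also has the structure of the generalized entropy in the matching model of Galichon and Salani\'e \cite{GS}. Brenier's theorem is applied fiberwise to obtain uniqueness in martingale transport in \cite{BBHK}. Our recovery sequences are a one-sided form of the block approximation of \cite{CDPS}, and moving plans between marginals by Markov kernels is the shadow construction of \cite{EN}. The lower bound in Lemma~\ref{lem:minty} follows the use of Minty's trick in \cite{CPT}, and alternation of scales is also the source of non-convergence in \cite{Gwozdz}.

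\paragraph{Organization.}
Section~\ref{sec:review} collects what we need about relative entropy and maximal covariance. In Section~\ref{sec:lift} we rewrite \eqref{eq:P} as a problem whose marginals do not depend on $\delta$. The $\Gamma$-limits of order zero and one are computed in Section~\ref{sec:gamma}. Section~\ref{sec:conv} proves convergence of the plans and of the gradients of the dual solutions, and Section~\ref{sec:sharp} shows that neither \eqref{eq:S} nor \eqref{eq:T} can be omitted.

\section{Review of relative entropy and maximal covariance}\label{sec:review}

For probability measures $\rho,\rho'$ on a Euclidean space, let $\KL(\rho\,|\,\rho')=\int\log\frac{\dd\rho}{\dd\rho'}\bd\rho$ if $\rho\ll\rho'$ and $\KL(\rho\,|\,\rho')=\infty$ otherwise. The following facts are standard.

\begin{proposition}[{see \cite[Sec.~1]{Nutz}}]\label{prop:KL}
\leavevmode
\begin{enumerate}[(i)]
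\item $\KL(\cdot\,|\,\rho')$ is nonnegative, weakly lower semicontinuous, and strictly convex where it is finite.
\item $\KL(\rho\,|\,\rho')$ does not increase if the same Markov kernel is applied to $\rho$ and $\rho'$.
\item $\KL(\rho\,|\,\rho')\ge\int f\bd\rho-\log\int e^f\bd\rho'$ for every bounded Borel function $f$.
\end{enumerate}
\end{proposition}

The \emph{mutual information} of a plan $\pi\in\Pi(\rho_1,\rho_2)$ is $I(\pi)=\KL(\pi\,|\,\rho_1\otimes\rho_2)$. By (ii), it does not increase if Markov kernels, and in particular maps, are applied independently to the two factors.

\begin{lemma}\label{lem:piecewise}
Let $\pi\in\Pi(\rho_1,\rho_2)$, and suppose that $x\mapsto\pi_x$ is constant on each cell of a countable Borel partition $\mathcal A$. Then $I(\pi)\le-\sum_{A\in\mathcal A}\rho_1(A)\log\rho_1(A)$.
\end{lemma}
\begin{proof}
If $\pi_x=\pi_A$ on $A$, then $\rho_1(A)\pi_A\le\rho_2$. Hence $\pi$ has a density with respect to $\rho_1\otimes\rho_2$, and this density is at most $1/\rho_1(A)$ for $x\in A$.
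\end{proof}

Comparing $\rho\in\prob_1(\R^n)$ with the probability density proportional to $e^{-|x|}$ shows that $\Ent(\rho)$ is well defined and that
\begin{equation}\label{eq:entlow}
\Ent(\rho)\ge-C_n-\int|x|\bd\rho.
\end{equation}
For $h\in(0,1]$, set $H_h(\rho)=-\sum_Q\rho(Q)\log\rho(Q)$, where $Q$ runs through the cubes $h(j+[0,1)^n)$, $j\in\mathbb Z^n$. Then
\begin{equation}\label{eq:grid}
H_h(\rho)\le n\log\tfrac1h+C_\rho,\qquad H_{h/q}(\rho)\le H_h(\rho)+n\log q\quad\text{for integers }q\ge1.
\end{equation}
The first bound is \eqref{eq:entlow} for the density that equals $h^{-n}\rho(Q)$ on each $Q$. The second holds because each cube is divided into $q^n$ smaller ones.

We next split off the part of \eqref{eq:P} that does not depend on the plan. Define
\[
S_\delta=\Ent(\mu_\delta)+\Ent(\nu_\delta)-1,\qquad
G_{\gamma,\delta}[\pi]=
\begin{cases}
\int c\bd\pi+\gamma I(\pi)&\text{if }\pi\in\Pi(\mu_\delta,\nu_\delta),\\
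\infty&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:split}
We have $-C\le S_\delta\le N\log\frac1\delta+C$ with $C$ independent of $\delta$, and $E_{\gamma,\delta}=G_{\gamma,\delta}+\gamma S_\delta$. Problem \eqref{eq:P} has a solution, which is unique if $\gamma>0$.
\end{lemma}
\begin{proof}
The bounds follow from \eqref{eq:entlow} together with $\mu_\delta\le\delta^{-n_1}\|B_1\|_\infty$ and $\nu_\delta\le\delta^{-n_2}\|B_2\|_\infty$. In particular, $\log\mu_\delta\in L^1(\mu_\delta)$ and $\log\nu_\delta\in L^1(\nu_\delta)$. A plan $\pi\in\Pi(\mu_\delta,\nu_\delta)$ is concentrated on $\{\mu_\delta>0\}\times\{\nu_\delta>0\}$, so it has a Lebesgue density if and only if $\pi\ll\mu_\delta\otimes\nu_\delta$. In that case, integrating
\[
\log\pi=\log\frac{\pi}{\mu_\delta\otimes\nu_\delta}+\log\mu_\delta+\log\nu_\delta
\]
against $\pi$ gives $\Ent(\pi)-1=I(\pi)+S_\delta$. Otherwise both sides of this identity are infinite. Finally, $\Pi(\mu_\delta,\nu_\delta)$ is weakly compact, the cost is continuous on it, and $I(\mu_\delta\otimes\nu_\delta)=0$. The last claim thus follows from Proposition~\ref{prop:KL}\,(i).
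\end{proof}

The \emph{maximal covariance} of $B\in\prob_p(\R^n)$ and $\rho\in\prob_{p'}(\R^n)$ is
\[
M(B,\rho)=\max_{\tau\in\Pi(B,\rho)}\int\xi\cdot v\bd\tau(\xi,v).
\]
Its maximizers are the optimal plans for the continuous cost $|\xi|^p/p+|v|^{p'}/p'-\xi\cdot v\ge0$, whose optimal value is finite. They therefore have cyclically monotone support, and the following results apply.

\begin{proposition}[{\cite{Brenier,McCann}, \cite[Thm.~5.10, Cor.~5.22]{Villani}}]\label{prop:brenier}
Let $B\in\prob_p(\R^n)$ be absolutely continuous.
\begin{enumerate}[(i)]
\item Every maximizer in $M(B,\rho)$ has the form $(\mathrm{id},\nabla u)_\#B$ for a convex function $u:\R^n\to\R\cup\{\infty\}$.
\item If $x\mapsto\rho_x\in\prob_{p'}(\R^n)$ is measurable, then maximizers $\tau_x$ in $M(B,\rho_x)$ can be chosen measurably in $x$.
\end{enumerate}
\end{proposition}

\section{Lifting to fixed marginals}\label{sec:lift}

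The measure $\mu_\delta$ is the law of $x+\delta\xi$, where $x\sim\mu$ and $\xi\sim B_1$ are independent. Keeping $x$ and $\xi$ as separate variables moves the parameter $\delta$ from the constraints into the cost. Set
\[
\hat\mu=\mu\otimes B_1,\qquad\hat\nu=\nu\otimes B_2,\qquad\Sigma=\Pi(\hat\mu,\hat\nu).
\]
The elements $\sigma$ of $\Sigma$ are measures in the variables $(x,\xi)$ and $(y,\eta)$, and $I(\sigma)=\KL(\sigma\,|\,\hat\mu\otimes\hat\nu)$. With $\zeta=(\xi,\eta)$, let
\[
L_\delta(z,\zeta)=z+\delta\zeta,\qquad\delta\ge0.
\]
Every $\pi\in\Pi(\mu,\nu)$ has the \emph{product lift} $\sigma=\pi(\dd z)B_1(\dd\xi)B_2(\dd\eta)\in\Sigma$, for which $(L_0)_\#\sigma=\pi$ and $I(\sigma)=I(\pi)$.

\begin{lemma}\label{lem:compact}
The set $\Sigma$ is weakly compact. Let $f_k$ be continuous functions with $|f_k|\le C(1+|z|^p+|\zeta|^p)$ that converge locally uniformly to $f$. Then $\sigma_k\wto\sigma$ in $\Sigma$ implies $\int f_k\bd\sigma_k\to\int f\bd\sigma$. In particular, it implies
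\[
(L_{\delta_k})_\#\sigma_k\wto(L_0)_\#\sigma\qquad\text{and}\qquad\int c\circ L_{\delta_k}\bd\sigma_k\to\int c\circ L_0\bd\sigma.
\]
\end{lemma}
\begin{proof}
The set $\Sigma$ is tight and closed. The weight $w=1+|z|^p+|\zeta|^p$ is bounded by the sum of a $\hat\mu$-integrable function of $(x,\xi)$ and a $\hat\nu$-integrable function of $(y,\eta)$. Hence $\sup_{\sigma\in\Sigma}\int_{\{w>R\}}w\bd\sigma\to0$ as $R\to\infty$. It thus suffices to prove the convergence after multiplying $f_k$ and $f$ by a continuous cutoff with compact support, and then $f_k\to f$ uniformly.
\end{proof}

\begin{lemma}\label{lem:lift}
\leavevmode
\begin{enumerate}[(i)]
\item If $\sigma\in\Sigma$ and $\delta\ge0$, then $(L_\delta)_\#\sigma\in\Pi(\mu_\delta,\nu_\delta)$ and $I((L_\delta)_\#\sigma)\le I(\sigma)$. Here $\mu_0=\mu$ and $\nu_0=\nu$.
\item For every $\pi\in\Pi(\mu_\delta,\nu_\delta)$ there is $\sigma\in\Sigma$ with $(L_\delta)_\#\sigma=\pi$ and $I(\sigma)=I(\pi)$, under which the conditional law of $y+\delta\eta$ given $(x,\xi)$ is $\pi_{x+\delta\xi}$.
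\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds since $L_\delta$ acts separately on $(x,\xi)$ and $(y,\eta)$. For (ii), let $K_1(x')$ be the conditional law of $(x,\xi)\sim\hat\mu$ given $x+\delta\xi=x'$, define $K_2(y')$ likewise, and put
\[
\sigma=\int K_1(x')\otimes K_2(y')\bd\pi(x',y').
\]
By construction, $\sigma\in\Sigma$, $(L_\delta)_\#\sigma=\pi$, and the conditional law is as stated. Proposition~\ref{prop:KL}\,(ii) gives $I(\sigma)\le I(\pi)$, and (i) gives the reverse inequality.
\end{proof}

We call the measure constructed in (ii) the \emph{canonical lift} of $\pi$. Recovery sequences will come from the next lemma, which allows different resolutions in $x$ and $\xi$.

\begin{lemma}\label{lem:block}
For $\sigma\in\Sigma$ and $h,h'\in(0,1]$ there is $\sigma'\in\Sigma$ with $I(\sigma')\le H_h(\mu)+H_{h'}(B_1)$ and
\[
W_p(\sigma,\sigma')\le\sqrt N(h+h'),\qquad W_p\big((L_0)_\#\sigma,(L_0)_\#\sigma'\big)\le\sqrt N\,h.
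\]
The same holds with $(\nu,B_2)$ in place of $(\mu,B_1)$.
\end{lemma}
\begin{proof}
Partition the $(x,\xi)$-space into products of a grid cube of side $h$ and a grid cube of side $h'$. Draw $(x,\xi,y,\eta)$ from $\sigma$. If $(x,\xi)$ lies in the cell $A$, draw a new point $(x',\xi')$ from $\hat\mu|_A/\hat\mu(A)$, and let $\sigma'$ be the law of $(x',\xi',y,\eta)$. Then $\sigma'\in\Sigma$, $|x-x'|\le\sqrt N h$, and $|\xi-\xi'|\le\sqrt N h'$. The conditional law of $(y,\eta)$ given $(x',\xi')$ depends only on the cell, so Lemma~\ref{lem:piecewise} yields the bound on $I(\sigma')$.
\end{proof}

\section{\texorpdfstring{$\Gamma$}{Gamma}-limits}\label{sec:gamma}

As usual, $\Gamma$-convergence of $F_k$ to $F$ means that $\liminf F_k[\pi_k]\ge F[\pi]$ whenever $\pi_k\wto\pi$, and that every $\pi$ has a recovery sequence $\pi_k\wto\pi$ with $\limsup F_k[\pi_k]\le F[\pi]$. At order zero, lifting reduces the problem to the classical argument for fixed marginals and gives the exact condition on the parameters.

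\begin{theorem}[$\Gamma$-limit of order zero]\label{thm:zero}
Along every sequence $(\gamma,\delta)\to(0,0)$, we have $\gammalim G_{\gamma,\delta}=E_0$. The solutions of \eqref{eq:P} are weakly relatively compact, and their cluster points lie in $\Pi_{\mathrm{opt}}$. The functionals $E_{\gamma,\delta}$ $\Gamma$-converge if and only if $\gamma S_\delta$ has a limit $\lambda\in[0,\infty]$, and then $\gammalim E_{\gamma,\delta}=E_0+\lambda$.
\end{theorem}
\begin{proof}
Let $\pi_k\in\Pi(\mu_\delta,\nu_\delta)$. Every subsequence has a further subsequence along which the canonical lifts converge to some $\sigma\in\Sigma$. By Lemma~\ref{lem:compact}, along it we have $\pi_k\wto\pi:=(L_0)_\#\sigma\in\Pi(\mu,\nu)$ and $\int c\bd\pi_k\to\int c\bd\pi$. This proves relative compactness and, since $I\ge0$, the $\liminf$ inequality.

Given $\pi\in\Pi(\mu,\nu)$, apply Lemma~\ref{lem:block} to its product lift $\sigma$ with $h=h'=\max\{\gamma,\delta\}$. This yields $\sigma_k\wto\sigma$ with $\gamma I(\sigma_k)\le Ch(1+\log\frac1h)\to0$ by \eqref{eq:grid}. By Lemmas~\ref{lem:compact} and~\ref{lem:lift}, $(L_\delta)_\#\sigma_k$ is a recovery sequence. Hence $\gammalim G_{\gamma,\delta}=E_0$, and cluster points of minimizers are optimal.

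By Lemma~\ref{lem:split}, all cluster points of $\gamma S_\delta$ lie in $[0,\infty]$. Along a subsequence with $\gamma S_\delta\to\lambda$, the functionals $E_{\gamma,\delta}=G_{\gamma,\delta}+\gamma S_\delta$ $\Gamma$-converge to $E_0+\lambda$, because $G_{\gamma,\delta}$ is uniformly bounded below. Different values of $\lambda$ give different limits, which proves the last claim.
\end{proof}

By Lemma~\ref{lem:split}, the condition $\gamma\log\delta\to0$ of \cite[Thm.~5.1]{CLMW} implies $\lambda=0$.

For the rest of this section and in Section~\ref{sec:conv}, we assume \eqref{eq:C}. H\"older's inequality then gives
\begin{equation}\label{eq:lip}
\Big|\int c\bd\pi-\int c\bd\pi'\Big|\le C\,W_p(\pi,\pi'),
\end{equation}
where $C$ depends only on $c$ and on a bound for the $p$th moments of $\pi$ and $\pi'$. We define
\[
\ell(z,\zeta)=\nabla_xc(x,y)\cdot\xi+\nabla_yc(x,y)\cdot\eta
\]
and
\begin{equation}\label{eq:J}
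J[\pi]=
\begin{cases}
\min\big\{\int\ell\bd\sigma:\sigma\in\Sigma,\ (L_0)_\#\sigma=\pi\big\}&\text{if }\pi\in\Pi_{\mathrm{opt}},\\
\infty&\text{otherwise.}
\end{cases}
\end{equation}
The minimum is finite and attained by Lemma~\ref{lem:compact}.

It costs no extra effort to work with a coupling that is adapted to the marginals, namely
\begin{equation}\label{eq:S'}\tag{S$'$}
\frac\gamma\delta\,\Big(1+\min\{H_\delta(\mu),H_\delta(\nu)\}\Big)\to0.
\end{equation}
By \eqref{eq:grid}, condition \eqref{eq:S} implies \eqref{eq:S'} for all marginals. If one marginal is finitely supported, \eqref{eq:S'} only requires $\gamma=o(\delta)$.

\begin{theorem}[$\Gamma$-limit of order one]\label{thm:first}
Assume \eqref{eq:C} and \eqref{eq:S'}. Then
\[
\gammalim\frac{G_{\gamma,\delta}-m}{\delta}=J\qquad\text{and}\qquad\min G_{\gamma,\delta}=m+\delta\min J+o(\delta).
\]
If \eqref{eq:S} holds, both statements are also true with $E_{\gamma,\delta}$ in place of $G_{\gamma,\delta}$.
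\end{theorem}
\begin{proof}
The difference quotients
\[
\frac{c\circ L_\delta-c\circ L_0}{\delta}=\int_0^1\nabla c(z+t\delta\zeta)\cdot\zeta\bd t
\]
are bounded in absolute value by $C(1+|z|^p+|\zeta|^p)$ and converge locally uniformly to $\ell$. If $\sigma_k\wto\sigma$ in $\Sigma$ and $\pi_k=(L_\delta)_\#\sigma_k$, Lemma~\ref{lem:compact} therefore gives
\begin{equation}\label{eq:key}
\frac{G_{\gamma,\delta}[\pi_k]-m}{\delta}
=\frac1\delta\Big(\int c\circ L_0\bd\sigma_k-m\Big)+\frac\gamma\delta I(\pi_k)+\int\ell\bd\sigma+o(1).
\end{equation}
The first term on the right is nonnegative because $(L_0)_\#\sigma_k\in\Pi(\mu,\nu)$, and so is the second.

\emph{The $\liminf$ inequality.}
Let $\pi_k\wto\pi$. After passing to a subsequence, we may assume that $(G_{\gamma,\delta}[\pi_k]-m)/\delta$ tends to its $\liminf$ and is bounded above, and that the canonical lifts $\sigma_k$ converge to some $\sigma\in\Sigma$. Then $(L_0)_\#\sigma=\pi$. By \eqref{eq:key}, we have $\int c\circ L_0\bd\sigma_k-m=O(\delta)$, so $\pi\in\Pi_{\mathrm{opt}}$. Using \eqref{eq:key} again,
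\begin{equation}\label{eq:liminf}
\lim_{k\to\infty}\frac{G_{\gamma,\delta}[\pi_k]-m}{\delta}\ge\int\ell\bd\sigma\ge J[\pi].
\end{equation}

\emph{Recovery sequence.}
Let $\pi\in\Pi_{\mathrm{opt}}$, and let $\sigma$ attain the minimum in \eqref{eq:J}. Since $\gamma/\delta\to0$, there are integers $q=q_k\to\infty$ with $\frac\gamma\delta\log q\to0$. Apply Lemma~\ref{lem:block} with $h=\delta/q$ and $h'=1/q$, using for each $k$ the marginal with the smaller value of $H_\delta$. We obtain $\sigma_k\wto\sigma$ such that, by \eqref{eq:lip} and \eqref{eq:grid},
\[
\int c\circ L_0\bd\sigma_k-m\le\frac{C\delta}{q},\qquad
I(\sigma_k)\le\min\{H_\delta(\mu),H_\delta(\nu)\}+2N\log q+C.
\]
The plans $\pi_k=(L_\delta)_\#\sigma_k$ converge to $\pi$ and satisfy $I(\pi_k)\le I(\sigma_k)$. Hence the first two terms on the right of \eqref{eq:key} tend to zero, and the left side tends to $J[\pi]$.

The expansion of the minimal value follows from $\Gamma$-convergence and relative compactness of the minimizers. Under \eqref{eq:S}, Lemma~\ref{lem:split} gives $\gamma S_\delta=o(\delta)$, which proves the last statement.
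\end{proof}

\section{Convergence of minimizers}\label{sec:conv}

Minimizing $J$ is a linear problem in $\sigma$, so it is not evident that it singles out one plan. The reason it does is that the kernels have densities. To exploit this, we first compute $J$ fiberwise. For $\pi\in\Pi(\mu,\nu)$, set
\[
\rho_x=\big(-\nabla_xc(x,\cdot)\big)_\#\pi_x,\qquad\rho^y=\big(-\nabla_yc(\cdot,y)\big)_\#\pi^y.
\]
Since $\nabla c\in L^{p'}(\pi)$, these measures belong to $\prob_{p'}$ almost everywhere, and the integrals in the next lemma are finite.

\begin{lemma}\label{lem:fiber}
For $\pi\in\Pi_{\mathrm{opt}}$,
\begin{equation}\label{eq:Jexplicit}
J[\pi]=-\int M(B_1,\rho_x)\bd\mu(x)-\int M(B_2,\rho^y)\bd\nu(y).
\end{equation}
If $\sigma$ attains the minimum in \eqref{eq:J}, then for $\mu$-almost every $x$ the conditional law of $(\xi,-\nabla_xc(x,y))$ given $x$ is a maximizer in $M(B_1,\rho_x)$.
\end{lemma}
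\begin{proof}
For every $\sigma\in\Sigma$ with $(L_0)_\#\sigma=\pi$, this conditional law lies in $\Pi(B_1,\rho_x)$. Together with the analogous fact for $y$, this gives
\begin{equation}\label{eq:two}
\int\nabla_xc\cdot\xi\bd\sigma\ge-\int M(B_1,\rho_x)\bd\mu,\qquad
\int\nabla_yc\cdot\eta\bd\sigma\ge-\int M(B_2,\rho^y)\bd\nu.
\end{equation}
Both bounds can be attained at once. Choose maximizers $\tau_x$ as in Proposition~\ref{prop:brenier}\,(ii) and disintegrate
\[
\mu(\dd x)\,\tau_x(\dd\xi,\dd v)=\mu(\dd x)\,\rho_x(\dd v)\,R_1(x,v;\dd\xi).
\]
Define $R_2$ in the same way for the second marginal. Then
\[
\pi(\dd x,\dd y)\,R_1\big(x,-\nabla_xc(x,y);\dd\xi\big)\,R_2\big(y,-\nabla_yc(x,y);\dd\eta\big)
\]
belongs to $\Sigma$, projects to $\pi$, and gives equality in both parts of \eqref{eq:two}. This proves \eqref{eq:Jexplicit}. Every minimizing $\sigma$ must then give equality in both parts as well, and the second claim follows.
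\end{proof}

Let $\Sigma^*$ be the set of minimizers of $\int\ell\bd\sigma$ over $\{\sigma\in\Sigma:(L_0)_\#\sigma\in\Pi_{\mathrm{opt}}\}$. It is convex, and it is nonempty by Lemma~\ref{lem:compact}. Its image under $(L_0)_\#$ is the set of minimizers of $J$.

\begin{proposition}[uniqueness]\label{prop:unique}
There is a Borel map $V\in L^{p'}(\hat\mu;\R^{n_1})$ such that, for every $\sigma\in\Sigma^*$,
\[
\nabla_xc(x,y)=V(x,\xi)\qquad\sigma\text{-almost everywhere.}
\]
If \eqref{eq:T} holds, there is also a Borel map $T\in L^p(\hat\mu;\R^{n_2})$ such that $y=T(x,\xi)$ holds $\sigma$-almost everywhere for every $\sigma\in\Sigma^*$. In this case $J$ has a unique minimizer $\pi^*$, namely the law of $(x,T(x,\xi))$ under $\hat\mu$.
\end{proposition}
\begin{proof}
Let $\sigma\in\Sigma^*$, write $\sigma=\mu(\dd x)B_1(\dd\xi)\sigma_{x,\xi}(\dd y,\dd\eta)$, and set
\[
V_\sigma(x,\xi)=\int\nabla_xc(x,y)\bd\sigma_{x,\xi}(y,\eta).
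\]
This defines a Borel map in $L^{p'}(\hat\mu)$. The measure $\sigma$ attains the minimum in \eqref{eq:J} for its own projection. By Lemma~\ref{lem:fiber} and Proposition~\ref{prop:brenier}\,(i), for $\mu$-almost every $x$ there is thus a convex function $u_x$ such that, for $B_1$-almost every $\xi$,
\[
\nabla_xc(x,y)=-\nabla u_x(\xi)\qquad\text{for $\sigma_{x,\xi}$-almost every $(y,\eta)$.}
\]
The right side does not depend on $(y,\eta)$ and therefore equals $V_\sigma(x,\xi)$. Hence $\nabla_xc=V_\sigma$ holds $\sigma$-almost everywhere.

If $\sigma'\in\Sigma^*$ is another element, then $\bar\sigma=\frac12(\sigma+\sigma')\in\Sigma^*$. The identity $\nabla_xc=V_{\bar\sigma}$ holds almost everywhere for $\bar\sigma$, and hence for both $\sigma$ and $\sigma'$. It follows that $V_\sigma=V_{\bar\sigma}=V_{\sigma'}$ $\hat\mu$-almost everywhere, which proves the first claim.

Consequently, for $\hat\mu$-almost every $(x,\xi)$, the $y$-marginal of $\sigma_{x,\xi}$ is concentrated on
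\[
\{y\in\supp\nu:\nabla_xc(x,y)=V(x,\xi)\}.
\]
This set does not depend on $\sigma$, and under \eqref{eq:T} it has at most one element. So the Borel map $T(x,\xi)=\int y\bd\sigma_{x,\xi}$, formed with any one $\sigma\in\Sigma^*$, has the stated property. It lies in $L^p(\hat\mu)$ since $T_\#\hat\mu=\nu$. In particular, all elements of $\Sigma^*$ have the same projection.
\end{proof}

We can now prove the main result. Besides weak convergence of the plans, it gives strong convergence of their conditional laws when these are viewed at the scale of the kernel.

\begin{theorem}[convergence of minimizers]\label{thm:main}
Let $\mu\in\prob_p(\R^{n_1})$ and $\nu\in\prob_p(\R^{n_2})$ be arbitrary. Assume \eqref{eq:C}, and assume \eqref{eq:S} or merely \eqref{eq:S'}. Let $\pi_k$ solve \eqref{eq:P} or, more generally, satisfy $E_{\gamma,\delta}[\pi_k]\le\min E_{\gamma,\delta}+o(\delta)$. Then
\begin{equation}\label{eq:convV}
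\iint\big|\nabla_xc(x+\delta\xi,y')-V(x,\xi)\big|^{p'}\bd(\pi_k)_{x+\delta\xi}(y')\bd\hat\mu(x,\xi)\to0.
\end{equation}
If \eqref{eq:T} holds, then the whole sequence $\pi_k$ converges weakly to the unique minimizer $\pi^*$ of \eqref{eq:Jexplicit} over $\Pi_{\mathrm{opt}}$, and
\begin{equation}\label{eq:convT}
\iint\big|y'-T(x,\xi)\big|^p\bd(\pi_k)_{x+\delta\xi}(y')\bd\hat\mu(x,\xi)\to0.
\end{equation}
\end{theorem}
\begin{proof}
Let $\sigma_k$ be the canonical lift of $\pi_k$. As $\Sigma$ is compact and the asserted limits do not depend on the subsequence, we may assume that $\sigma_k\wto\sigma$. By Lemma~\ref{lem:split} and Theorem~\ref{thm:first}, we have $(G_{\gamma,\delta}[\pi_k]-m)/\delta\to\min J$. The argument leading to \eqref{eq:liminf} then shows that $(L_0)_\#\sigma\in\Pi_{\mathrm{opt}}$ and $\int\ell\bd\sigma\le\min J$. Thus $\sigma\in\Sigma^*$. Under \eqref{eq:T}, Proposition~\ref{prop:unique} gives $\pi_k\wto(L_0)_\#\sigma=\pi^*$.

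By Lemma~\ref{lem:lift}\,(ii), the integral in \eqref{eq:convV} is the $p'$th power of $\|\nabla_xc\circ L_\delta-V\|_{L^{p'}(\sigma_k)}$. Given $\eps>0$, choose a bounded continuous map $U$ of $(x,\xi)$ with $\|V-U\|_{L^{p'}(\hat\mu)}\le\eps$. Lemma~\ref{lem:compact} and Proposition~\ref{prop:unique} yield
\[
\|\nabla_xc\circ L_\delta-U\|_{L^{p'}(\sigma_k)}\to\|\nabla_xc\circ L_0-U\|_{L^{p'}(\sigma)}=\|V-U\|_{L^{p'}(\hat\mu)}\le\eps.
\]
Since every $\sigma_k$ has first marginal $\hat\mu$, we get $\limsup\|\nabla_xc\circ L_\delta-V\|_{L^{p'}(\sigma_k)}\le2\eps$. This proves \eqref{eq:convV}. The same argument with $y+\delta\eta$, $T$, and $p$ in place of $\nabla_xc\circ L_\delta$, $V$, and $p'$ proves \eqref{eq:convT}.
\end{proof}

\begin{remark}
Let $p=2$ and $c(x,y)=\frac12|x-y|^2$. Then $\rho_x$ is the translate of $\pi_x$ by $-x$, and
\[
-M(B_1,\rho_x)=\tfrac12W_2^2(\pi_x,B_1)-\tfrac12\int|y|^2\bd\pi_x-\tfrac12\int|\xi|^2\bd B_1+x\cdot\int\xi\bd B_1.
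\]
The integrals of the last three terms against $\mu$ do not depend on $\pi\in\Pi(\mu,\nu)$. The same holds for the second marginal, which gives the characterization \eqref{eq:quadratic}. Moreover, $T(x,\xi)=x+\nabla u_x(\xi)$, so $T(x,\cdot)$ is the Brenier map from $B_1$ to $\pi^*_x$.
\end{remark}

\begin{remark}
Statement \eqref{eq:convV} does not need \eqref{eq:T}, and it describes the dual solutions. Let the marginals and kernels be compactly supported and $\gamma>0$. By \cite[Sec.~4]{CLMW}, the solution of \eqref{eq:P} has the density $\exp((\alpha_k(x)+\beta_k(y)-c(x,y))/\gamma)$, where $(\alpha_k,\beta_k)$ solves the dual problem. The first marginal constraint says that $\alpha_k-\gamma\log\mu_\delta$ agrees $\mu_\delta$-almost everywhere with the $C^1$ function
\[
a_k(x)=-\gamma\log\int\exp\Big(\frac{\beta_k(y)-c(x,y)}\gamma\Big)\bd y,
\]
and $\nabla a_k(x)=\int\nabla_xc(x,y)\bd(\pi_k)_x(y)$. By \eqref{eq:convV} and Jensen's inequality, $\nabla a_k(x+\delta\xi)\to V(x,\xi)$ in $L^{p'}(\hat\mu)$.
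\end{remark}

The limit $\pi^*$ is unchanged if the smoothed marginals are afterwards discretized on a grid of width $o(\delta)$. More generally, we have the following.

\begin{corollary}\label{cor:discrete}
Assume \eqref{eq:C}, \eqref{eq:T}, and \eqref{eq:S'}. Let $W_p(\mu_k',\mu_\delta)+W_p(\nu_k',\nu_\delta)=o(\delta)$, and let $\pi_k'$ minimize $\int c\bd\pi+\gamma I(\pi)$ over $\Pi(\mu_k',\nu_k')$. Then $\pi_k'\wto\pi^*$.
\end{corollary}
\begin{proof}
Disintegrating $W_p$-optimal couplings gives Markov kernels from $\mu_k'$ to $\mu_\delta$ and from $\nu_k'$ to $\nu_\delta$, as well as in the opposite directions. Applied independently to the two factors, they map $\Pi(\mu_k',\nu_k')$ to $\Pi(\mu_\delta,\nu_\delta)$ and back. Both maps move each plan by $o(\delta)$ in $W_p$, and neither increases $I$. By \eqref{eq:lip}, the two minimal values differ by $o(\delta)$, and the image $\pi_k$ of $\pi_k'$ satisfies $G_{\gamma,\delta}[\pi_k]\le\min G_{\gamma,\delta}+o(\delta)$. Theorem~\ref{thm:main} gives $\pi_k\wto\pi^*$, and hence $\pi_k'\wto\pi^*$.
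\end{proof}

\section{Necessity of the assumptions}\label{sec:sharp}

Except in the closing example, we now take $n_1=n_2=n$, $p=2$, and $c(x,y)=\frac12|x-y|^2$. The kernels remain arbitrary. We first note that \eqref{eq:S} is equivalent to
\begin{equation}\label{eq:Sgamma}
\gamma\log\tfrac1\gamma=o(\delta).
\end{equation}
Indeed, either condition forces $t=\gamma/\delta\to0$, and $\frac\gamma\delta\log\frac1\gamma-\frac\gamma\delta\log\frac1\delta=t\log\frac1t$.

The first lemma shows that the entropy contributes at least a multiple of $\gamma\log\frac1\gamma$ to the value, uniformly in $\delta$.

\begin{lemma}\label{lem:minty}
For $\mu,\nu\in\prob_2(\R^n)$ there is a constant $C$, independent of $\gamma$ and $\delta$, such that
\[
\min E_{\gamma,\delta}\ge\min E_{0,\delta}+\tfrac n2\gamma\log\tfrac1\gamma-C\gamma.
\]
\end{lemma}
\begin{proof}
We may assume $\gamma>0$. By Kantorovich duality \cite[Thm.~5.10]{Villani}, there is a proper, convex, lower semicontinuous function $\varphi$ such that $D(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y$ satisfies
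\[
\int c\bd\pi-\min E_{0,\delta}=\int D\bd\pi\qquad\text{for all }\pi\in\Pi(\mu_\delta,\nu_\delta).
\]
Let $P=(\mathrm{id}+\partial\varphi)^{-1}$ be the proximal map of $\varphi$. For $x'=P(x+y)$ and $y'=x+y-x'\in\partial\varphi(x')$, we have $\varphi(x)\ge\varphi(x')+y'\cdot(x-x')$ and $\varphi^*(y)\ge x'\cdot y-\varphi(x')$. Adding these gives
\[
D(x,y)\ge(y'-y)\cdot(x-x')=|x-P(x+y)|^2.
\]
The change of variables $(x,y)\mapsto(x,x+y)$ shows that
\[
g(x,y)=\kappa_n\gamma^{-n/2}\exp\Big(-\frac{|x-P(x+y)|^2}\gamma-|x+y|^2\Big)
\]
is a probability density for a constant $\kappa_n$ depending only on $n$. From $\KL(\pi\,|\,g)\ge0$ we obtain
\[
\int D\bd\pi+\gamma\Ent(\pi)\ge\tfrac n2\gamma\log\tfrac1\gamma+\gamma\log\kappa_n-\gamma\int|x+y|^2\bd\pi.
\]
The last integral is bounded uniformly in $\pi\in\Pi(\mu_\delta,\nu_\delta)$ and $\delta$.
\end{proof}

If \eqref{eq:Sgamma} fails, the entropy can outweigh the smoothing. We use this on marginals for which every optimal plan must place mass on at least one of two Cantor sets. Which of the two is cheaper in terms of entropy alternates with the scale.

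\begin{proposition}\label{prop:counter}
Let $n\ge2$, and let $(\gamma_k,\delta_k)\to(0,0)$ violate \eqref{eq:S}. Then there are compactly supported $\mu,\nu$ for which the solutions $\pi_k$ of \eqref{eq:P} do not converge weakly.
\end{proposition}
\begin{proof}
It suffices to prove non-convergence along a subsequence. Put $\eps_k=\gamma_k\log(1/\gamma_k)$. Since \eqref{eq:Sgamma} fails, we may assume that $\eps_k\ge\lambda\delta_k$ for some $\lambda>0$ and all $k$. Define integers $b_k\ge1$ by
\[
2^{-b_k}\le\sqrt{\gamma_k}<2^{1-b_k},
\]
and set $b_0=0$. After a further extraction, $b_k$ is strictly increasing and $b_{k-1}/b_k\to0$. Then
\begin{equation}\label{eq:scales}
\gamma_kb_k\log2=\big(\tfrac12+o(1)\big)\eps_k,\qquad\gamma_k(1+b_{k-1})=o(\eps_k).
\end{equation}

\emph{Step 1: The marginals.}
Let $\omega_1,\omega_2,\dots$ be independent and uniform on $\{0,1\}$. For $i=1,2$, let $\theta_i$ be the law of
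\[
2(i-1)+\sum_{\substack{k\ge1\\k\equiv i\ (\mathrm{mod}\ 2)}}\ \sum_{b_{k-1}<l\le b_k}2^{-l}\omega_l.
\]
These measures live on $A_1=[0,1]$ and $A_2=[2,3]$, respectively. For $r\in(0,1]$, to be fixed in Step 2, consider the hyperbolas
\[
X(t)=r\,(e^t,e^{-t},0,\dots,0),\qquad Y(s)=-r\,(e^{-s},e^s,0,\dots,0)
\]
in $\R^n$, and define
\[
\mu=\tfrac13\big(X_\#\theta_1+X_\#\theta_2+\dirac_0\big),\qquad
\nu=\tfrac13\big(Y_\#\theta_1+Y_\#\theta_2+\dirac_0\big).
\]
All plans in $\Pi(\mu,\nu)$ live on the compact set
\[
\Lambda=\big(X(A_1\cup A_2)\cup\{0\}\big)\times\big(Y(A_1\cup A_2)\cup\{0\}\big),
\]
in which the sets $Q_i=X(A_i)\times Y(A_i)$ are both open and closed.

On $\Lambda$, let $D(x,y)=\psi(x)+\psi(y)-x\cdot y$, where $\psi(0)=r^2$ and $\psi=-r^2$ elsewhere. Then
\[
D(X(t),Y(s))=2r^2\big(\cosh(t-s)-1\big),\quad D(X(t),0)=D(0,Y(s))=0,\quad D(0,0)=2r^2.
\]
So $D\ge0$, and $D-c$ is the sum of a function of $x$ and a function of $y$. For $\{i,j\}=\{1,2\}$, the plan
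\begin{equation}\label{eq:competitor}
\tfrac13\big((X,Y)_\#\theta_j+X_\#\theta_i\otimes\dirac_0+\dirac_0\otimes Y_\#\theta_i\big)\in\Pi(\mu,\nu)
\end{equation}
is concentrated on $\{D=0\}$. Hence $\int c\bd\pi-m=\int D\bd\pi$ for all $\pi\in\Pi(\mu,\nu)$. An optimal plan has no mass at $(0,0)$, so it gives mass $\frac23$ to $\{x=0\}\cup\{y=0\}$. The rest sits at points $(X(t),Y(t))$. Thus
\begin{equation}\label{eq:third}
\pi(Q_1)+\pi(Q_2)=\tfrac13\qquad\text{for all }\pi\in\Pi_{\mathrm{opt}}.
\end{equation}

\emph{Step 2: Removing the smoothing.}
We have $c\circ L_\delta-c\circ L_0=\delta(x-y)\cdot(\xi-\eta)+\frac{\delta^2}2|\xi-\eta|^2$, and $|x-y|\le4e^3r$ on $\Lambda$. Therefore
\[
\Big|\int(c\circ L_\delta-c\circ L_0)\bd\sigma\Big|\le C_0(r\delta+\delta^2)\qquad\text{for all }\sigma\in\Sigma,
\]
where $C_0$ depends only on the kernels. Fix $r$ so small that $2C_0r/\lambda\le\frac1{20}$.

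Let $\sigma_k$ be the canonical lift of $\pi_k$, and let $\tilde\pi_k=(L_0)_\#\sigma_k\in\Pi(\mu,\nu)$. Then $I(\tilde\pi_k)\le I(\pi_k)$ and $W_2(\tilde\pi_k,\pi_k)=O(\delta_k)$. For any $\pi\in\Pi(\mu,\nu)$, we may compare the minimizer $\pi_k$ of $G_{\gamma,\delta}$ with the image under $L_\delta$ of the product lift of $\pi$. Using $\delta_k\le\eps_k/\lambda$, we get
\begin{equation}\label{eq:compare}
\int D\bd\tilde\pi_k+\gamma_kI(\tilde\pi_k)\le\int D\bd\pi+\gamma_kI(\pi)+\big(\tfrac1{20}+o(1)\big)\eps_k,
\end{equation}
with $o(1)$ independent of $\pi$. In the next two steps, $i\in\{1,2\}$ has the parity of $k$, and $j$ is the other index.

\emph{Step 3: Upper bound.}
The digits with $b_{k-1}<l\le b_k$ do not occur in $\theta_j$. Up to a $\theta_j$-null set, $A_j$ can thus be partitioned into at most $2^{b_{k-1}}$ Borel sets $F$ of positive measure and diameter at most $2^{-b_k}\le\sqrt{\gamma_k}$. In \eqref{eq:competitor}, replace $(X,Y)_\#\theta_j$ by
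\[
\sum_F\frac{X_\#(\theta_j|_F)\otimes Y_\#(\theta_j|_F)}{\theta_j(F)},
\]
and call the result $\pi$. Then $\pi\in\Pi(\mu,\nu)$, and $\int D\bd\pi\le2\gamma_k$ because $\cosh t-1\le t^2$ for $|t|\le1$. Moreover, $\pi_x$ is constant on each $X(F)$, on $X(A_i)$, and on $\{0\}$. Lemma~\ref{lem:piecewise} gives $I(\pi)\le\log(2^{b_{k-1}}+2)$. By \eqref{eq:scales} and \eqref{eq:compare},
\begin{equation}\label{eq:upper}
\int D\bd\tilde\pi_k+\gamma_kI(\tilde\pi_k)\le\big(\tfrac1{20}+o(1)\big)\eps_k.
\end{equation}

\emph{Step 4: Lower bound.}
The digits with $b_{k-1}<l\le b_k$ do occur in $\theta_i$. Their contribution is independent of the other digits and uniformly distributed on $2^{b_k-b_{k-1}}$ points with spacing $2^{-b_k}$. Hence every half-open interval of length $2^{-b_k}$ has $\theta_i$-measure at most $2^{b_{k-1}-b_k}$. Using $2(\cosh t-1)\ge t^2$ and $4^{-b_k}>\gamma_k/4$, we find
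\[
Z_k:=\int_{Q_i}e^{-D/\gamma_k}\bd(\mu\otimes\nu)
\le\sup_s\int e^{-r^2(t-s)^2/\gamma_k}\bd\theta_i(t)
\le2^{b_{k-1}-b_k}\cdot2\sum_{l=0}^\infty e^{-r^2l^2/4}.
\]
By \eqref{eq:scales}, it follows that $\gamma_k\log(1/Z_k)\ge(\frac12-o(1))\eps_k$. The function $f=-D/\gamma_k+\log(1/Z_k)\1_{Q_i}$ is bounded on $\Lambda$ and satisfies $\int e^f\bd(\mu\otimes\nu)\le2$. Proposition~\ref{prop:KL}\,(iii) therefore yields
\begin{equation}\label{eq:lower}
\int D\bd\tilde\pi_k+\gamma_kI(\tilde\pi_k)\ge\big(\tfrac12-o(1)\big)\eps_k\,\tilde\pi_k(Q_i)-\gamma_k\log2.
\end{equation}

\emph{Step 5: Conclusion.}
By \eqref{eq:upper} and \eqref{eq:lower}, we have $\tilde\pi_k(Q_1)\le\frac1{10}+o(1)$ for odd $k$ and $\tilde\pi_k(Q_2)\le\frac1{10}+o(1)$ for even $k$. Suppose that $\pi_k\wto\pi$. Then $\pi\in\Pi_{\mathrm{opt}}$ by Theorem~\ref{thm:zero}, and also $\tilde\pi_k\wto\pi$. Since $Q_1$ and $Q_2$ are open and closed in $\Lambda$, we obtain $\pi(Q_1)+\pi(Q_2)\le\frac15$. This contradicts \eqref{eq:third}.
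\end{proof}

\begin{theorem}[sharpness of the coupling]\label{thm:sharp}
Let $c(x,y)=\frac12|x-y|^2$ on $\R^n\times\R^n$ with $n\ge2$. For a sequence $(\gamma,\delta)\to(0,0)$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\gamma\log\delta=o(\delta)$;
\item $(E_{\gamma,\delta}-m)/\delta$ $\Gamma$-converges to $J$ for all $\mu,\nu\in\prob_2(\R^n)$;
\item $(E_{\gamma,\delta}-m)/\delta$ $\Gamma$-converges to $J$ for at least one pair $\mu,\nu\in\prob_2(\R^n)$;
\item for all $\mu,\nu\in\prob_2(\R^n)$, the solutions of \eqref{eq:P} converge weakly to the solution of \eqref{eq:quadratic};
\item for all compactly supported $\mu,\nu$, the solutions of \eqref{eq:P} converge weakly.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorems~\ref{thm:first} and~\ref{thm:main} show that (i) implies (ii) and (iv), which in turn imply (iii) and (v), respectively. Proposition~\ref{prop:counter} shows that (v) implies (i). If (iii) holds, a recovery sequence for a minimizer of $J$ gives $\min E_{\gamma,\delta}\le m+\delta\min J+o(\delta)$. By Theorem~\ref{thm:first} with $\gamma=0$, the right side equals $\min E_{0,\delta}+o(\delta)$. Lemma~\ref{lem:minty} now yields \eqref{eq:Sgamma}, and hence (i).
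\end{proof}

For $n=1$, the same proof shows that (i)--(iii) are equivalent. The optimal plan for the quadratic cost on the line is always unique, so (iv) and (v) then hold for every sequence by Theorem~\ref{thm:zero}.

Finally, the twist condition cannot be dropped from Theorem~\ref{thm:main}, whichever admissible sequence of parameters is used.

\begin{example}
Let $n_1=n_2=1$ and $\mu=\nu=\frac12(\dirac_0+\dirac_1)$. Let the kernels be compactly supported, and suppose that $\gamma_k=o(\delta_k)$. Choose $\eps_k>0$ with $\gamma_k=o(\eps_k)$ and $\eps_k=o(\delta_k)$. Set $\kappa=\frac1{100}$, and choose $\chi\in C_c^1(\R\setminus\{0\})$ with $0\le\chi\le1$ and $\int\chi\bd B_1\ge1-\kappa$. After passing to a subsequence, the sets $\delta_k\supp\chi$ are disjoint subsets of $(-\frac12,\frac12)$, and
\[
\delta_j\supp\chi\cap\delta_k\supp B_1=\emptyset\quad\text{and}\quad\eps_k\le\kappa\eps_j\qquad\text{for }j<k.
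\]
Let $g\in C_c^1(\R)$ equal $1$ near $0$ and $0$ near $1$, and define
\[
c(x,y)=g(y)\sum_k(-1)^k\eps_k\,\chi(x/\delta_k).
\]
The summands have disjoint supports and $\eps_k/\delta_k\to0$, so $c\in C_c^1(\R^2)$. For large $k$ and all $\sigma\in\Sigma$,
\[
\Big|\frac1{\eps_k}\int c\circ L_{\delta_k}\bd\sigma-(-1)^k\sigma(\{x=y=0\})\Big|\le\int(1-\chi+\kappa)\bd B_1\le2\kappa.
\]
The product lifts of the diagonal and the antidiagonal plan have mutual information $\log2$, and they give mass $\frac12$ and $0$, respectively, to $\{x=y=0\}$. Comparing with them, we see that the canonical lift of a solution of \eqref{eq:P} gives this set mass at least $\frac12-4\kappa-o(1)$ for odd $k$, and at most $4\kappa+o(1)$ for even $k$. Hence the solutions do not converge.
\end{example}

\section{Conclusion}

Smoothing the marginals was introduced in \cite{CLMW} to make the entropic problem well posed. For twisted $C^1$ costs it also resolves the non-uniqueness of the Kantorovich problem. If $\gamma\log\delta=o(\delta)$, the regularized plans converge for all marginals, and the limit depends on the cost, the marginals, and the kernels, but not on the sequence of parameters. For the quadratic cost in dimension at least two, no other sequence of parameters guarantees convergence.

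Some questions remain open. Our compactness argument gives no rate for the plans, and it would be useful to have one under structural assumptions on the marginals. We have also not described the limit for particular marginals when $\gamma\log\frac1\delta$ and $\delta$ are comparable, so that smoothing and entropy compete. Finally, the distance cost satisfies neither \eqref{eq:C} nor, in general, \eqref{eq:T}, and would require a different argument.

\end{document}
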